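# Time-Consistent Group Fairness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity in reinforcement learning (RL) compares the expected returns of groups once, before an episode begins. We ask what happens when parity must remain true as the episode unfolds, so that individuals with the same non-sensitive history have expected remaining returns within $\epsilon$ of each other. Suppose that the agent shares the groups' reward and may end an episode. We show that the best such policy attains the value of a zero-sum game in which an adversary can change an individual's group at any step for a fee of $\epsilon$.

For unknown episodic MDPs in which individuals enter at uniformly random stages and states, we give an algorithm that, with high probability, is fair after every history of every episode. With $Z$ groups, $S$ states, $A$ actions, horizon $H$ and $K$ episodes, its regret has leading term $\tilde{\mathcal O}(H^2\sqrt{ZS(A+H)K})$. This term does not depend on $\epsilon$, and we prove a matching lower bound. For discounted MDPs, optimal fair planning is polynomial-time equivalent to solving simple stochastic games, already for two groups. Dropping either assumption on the agent makes planning NP-hard.

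## 1 Introduction

Satija et al. (2023) study groups that share a space of non-sensitive states but move through it with different dynamics. They call a policy fair if the expected returns of all groups are within $\epsilon$, and they show how to maintain this property in every episode of learning. Within an episode, however, the guarantee concerns only the first instant.

**Example 1 (Job training):** An agent guides participants through a sequence of courses, and two demographic groups have equal expected benefit at enrolment. Halfway through, an auditor compares two participants with identical records, one from each group. The policy may offer one of them far more than the other, because the difference was offset earlier or among participants with other records.

**Example 2 (Alternating rewards):** There is one state, and the horizon $H$ is even. Group 1 receives reward 1 at odd steps, and group 2 at even steps. Both earn $H/2$, so parity is exact. After one step, their remaining returns differ by 1. This looks easy to repair, but we will see that removing the difference at every step forces both returns to zero.

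### 1.1 Contributions and limitations

Our question is: *What is the best policy that stays fair during the episode, and how hard is it to compute and to learn?*

In Section 2, we identify this policy through a game with group switches. In Section 3, we determine the leading term of the minimax regret, up to logarithms, for learning it without violations. In Section 4, we show that discounted planning has the same complexity as simple stochastic games, and we give a fair policy improvement scheme that is fast unless $\epsilon$ is tiny relative to the returns.

The positive results assume that the agent maximizes the groups' own reward and can end an episode. Theorem 2.2 shows that neither assumption can simply be dropped. Our criterion covers all histories, including those that some group never produces. Learning therefore needs coverage, and we assume that individuals can enter at every stage and state. The additive, lower-order terms in our upper and lower regret bounds do not match. The paper contains no experiments.

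### 1.2 Related work

Parity of expected returns is studied by Wen et al. (2021), Chi et al. (2022), Satija et al. (2023) and Song et al. (2025). Their constraints are linear in the occupancy measure, whereas ours are not. The zero-violation regret bounds of the last two papers have leading terms proportional to the inverse of a margin that is at most $\epsilon$. They need no coverage, so their bounds and ours concern different problems. Deng et al. (2023) impose population-level constraints at each step, and Jabbari et al. (2017) compare actions rather than groups.

The closest work is that of Rezaei-Shoshtari et al. (2024), who state the criterion of Satija et al. at a given state. They bound the disparity by a bisimulation metric and reduce it by modifying rewards and observations. We keep the environment fixed and solve the constrained problem exactly. We know of no earlier characterization, complexity result or regret bound for this problem.

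Time inconsistency of constrained MDPs is well known (Haviv, 1996; see also Osogami and Morimura, 2012). At $\epsilon=0$, our game is a form of rectangular robust dynamic programming (Iyengar, 2005) in which nature moves first. For $\epsilon>0$, it has the structure of an optimal switching problem. We credit borrowed proof techniques where we use them.

## 2 Problem setting in episodic MDPs

There are $Z$ groups, $S$ non-sensitive states and $H$ stages. A *position* is a triple $x=(z,h,s)$, and $N=ZSH$ is the number of positions. At each $(h,s)$, at most $A$ ordinary actions are available, the same for all groups.

Taking action $a$ at $x$ yields an outcome $(R,X')$ whose law depends only on $(x,a)$. Here $R\in[0,1]$ is the reward, and $X'$ is a position of the same group at stage $h+1$. Functions on positions are taken to be zero once the episode has ended. For such a function $U$, define
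$$Q_U(x,a)=\mathbb E[R+U(X')],\qquad (\mathsf TU)(x)=\max_a Q_U(x,a).$$

### 2.1 Making parity time-consistent

A *history* $\tau=(h_0,s_{h_0},a_{h_0},\dots,s_h)$ lists an entry stage and the subsequent non-sensitive states and actions. A policy $\pi$ maps $(z,\tau)$ to a distribution over actions. We write $V^\pi(z,\tau)$ for the expected remaining return, and $V^\pi(x)$ when the individual has just entered at $x$.

**Definition 2.1** (Time-consistent parity). *A policy is **fair** if $|V^\pi(i,\tau)-V^\pi(j,\tau)|\le\epsilon$ for all groups $i,j$ and all histories $\tau$.*

For a Markov policy, this says that the criterion of Satija et al. holds from every stage and every common starting distribution. Unless stated otherwise, we make two assumptions.

**Assumption 2.1** (Shared reward). *The decision maker's reward equals the groups' reward.*

**Assumption 2.2** (Exit). *The agent can always exit, which ends the episode with no further reward.*

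The first holds in the navigation, locomotion and RiverSwim tasks of Satija et al. The second makes it always possible to lower a group's return, which is how parity is enforced in those tasks.

### 2.2 The group-switching game

The *spread* of $U$ is $\max_{i,j,h,s}|U(i,h,s)-U(j,h,s)|$. Define the levelling operator
$$(\mathsf L_\epsilon U)(z,h,s)=\min_{z'}\big\{U(z',h,s)+\epsilon\,\mathbb 1[z'\ne z]\big\}.$$
It returns the greatest function below $U$ whose spread is at most $\epsilon$. Backward induction gives a unique solution of
$$V^*=\mathsf L_\epsilon\mathsf T V^*. \tag{1}$$

Equation (1) is the Shapley (1953) equation of a turn-based zero-sum game. Before each step, an adversary may move the individual to another group, and pays $\epsilon$ for doing so. The agent then acts under the dynamics of the current group.

**Theorem 2.1** (Optimal fair policy). *Every fair policy satisfies $V^\pi(z,\tau)\le V^*(z,h,s)$ whenever $\tau$ ends at $(h,s)$. A single Markov fair policy attains equality everywhere. It takes an action maximizing $Q_{V^*}(x,\cdot)$ with probability $V^*(x)/\mathsf TV^*(x)$, where $0/0=0$, and exits otherwise.*

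Under the original criterion, the optimum applies $\mathsf L_\epsilon$ just once, to the unconstrained optimal returns. The worst-off group then loses nothing. Under Definition 2.1, the adversary can switch repeatedly, and every group can lose. In Example 2, it always selects the unpaid group, so $V^*\le\epsilon H$.

**Theorem 2.2** (Role of the assumptions). *Let $Z=A=2$, $H=3$ and $\epsilon=0$. Without Assumption 2.2, deciding whether a fair policy exists is NP-hard. With Assumption 2.2 but a separate reward for the decision maker, computing the best fair return is NP-hard.*

Both theorems are proved in Appendix A.

## 3 Learning with unknown transitions and rewards

In episode $k\in[K]$, the learner chooses a policy $\pi^k$. An individual enters at a uniformly random position, and the learner observes the trajectory. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\frac1N\sum_x\big(V^*(x)-V^{\pi^k}(x)\big).$$

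Some coverage is necessary. Suppose that group 1 always reaches a final state that group 2 never visits. The learner cannot tell whether group 2 would earn 0 or 1 there, so it must hold group 1 to $\epsilon$ in both cases.

The learner faces two difficulties. A safety margin is lost at every switch, so it compounds over the horizon. Also, an advantaged group may have to exit almost surely, which makes its actions hard to sample. We address the first by calibrating exit probabilities on fresh data, so that errors cancel across stages. We address the second by treating randomized exits as part of the action.

An *option* $o$ takes a fixed action with some probability and exits otherwise. *Thinning* it by $\lambda$ multiplies that probability, and hence $Q_U(x,o)$, by $\lambda$. An exit inside an option counts as an outcome with $R+U(X')=0$.

The algorithm maintains a menu $\mathcal O(x)$ of at most $A$ options, an entry rate $\kappa(x)$, and a Markov policy $\hat\pi$. Given $\epsilon>0$ and $\delta\in(0,1)$, set
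$$D=NH^3(A+H),\qquad \bar\epsilon=\min\{\epsilon,1\},\qquad \iota=\ln(10NAK/\delta),$$
$$n_j=4^j\Big\lceil\frac{500^2D\iota}{NA\bar\epsilon^2}\Big\rceil,\qquad \rho_j=50\sqrt{\frac{D\iota}{NAn_j}},\qquad \Delta_j=11H\sqrt{\frac{\iota}{An_j}}.$$

Data are gathered in *rounds*. A round lasts $\lceil2NAn_0/\bar\epsilon\rceil$ episodes in phase $0$, and $4NAn_j$ episodes in phase $j\ge1$.

Before each episode, every position is assigned an option from its menu for which an outcome is still wanted, or any menu option if none is wanted. On entry at $x$, the agent runs this option with probability $\kappa(x)$ and records its outcome. Otherwise it exits. From the second step onward it follows $\hat\pi$. If a round ends with too few outcomes, the agent exits in all remaining episodes.

---

**Algorithm 1** Plan, calibrate and thin

**Initialize:** $\mathcal O(x)$ is the set of ordinary actions, $\kappa\equiv\bar\epsilon$, and $\hat\pi$ always exits.

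**For** phases $j=0,1,\dots$, with $(n,\rho,\Delta)=(n_j,\rho_j,\Delta_j)$:

1. In one round, collect $n$ outcomes of every menu option at every position.
2. **Plan.** For $h=H,\dots,1$, let $\hat Q(x,o)$ and $\hat\sigma^2(x,o)$ be the sample mean and unbiased sample variance of $R+U(X')$ at stage $h$. On this stage, set
$$\underline Q=\big(\hat Q-3\hat\sigma\sqrt{2\iota/n}-12H\iota/n\big)_+,\qquad U=\mathsf L_{\epsilon-2\Delta}\big(\max\nolimits_{o}\underline Q(\cdot,o)\big).$$
Let $o(x)$ maximize $\underline Q(x,\cdot)$.
3. In a second round, collect $An$ fresh outcomes of $o(x)$ at every $x$. Let $\hat q(x)$ be their mean of $R+U(X')$.
4. **Calibrate.** Let $\hat\pi$ run $o(x)$ thinned by $w(x)=\min\{1,U(x)/\hat q(x)\}$, with $w(x)=0$ if $U(x)=0$.
5. **Thin.** Delete the options with $\underline Q(x,o)<U(x)-\rho$. Thin each remaining option by $\min\{1,(U(x)+\rho)/\underline Q(x,o)\}$.
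6. Set $\kappa(x)=(\mathsf L_{\epsilon-4\rho}U)(x)/U(x)$, with $\kappa(x)=1$ if $U(x)=0$.

---

**Theorem 3.1** (Fairness during learning). *With probability at least $1-\delta$, all the policies $\pi^1,\dots,\pi^K$ of Algorithm 1 satisfy Definition 2.1.*

**Theorem 3.2** (Regret upper bound). *On the same event,*
$$\mathrm{Reg}(K)=\mathcal O\big(\sqrt{DK\iota}+HD\iota/\bar\epsilon^{\,3}\big).$$

Both are proved in Appendix B. The tolerance affects only the second term, which is the cost of phase $0$. The first term is optimal up to logarithms.

**Theorem 3.3** (Regret lower bound). *Let $Z\ge2$, $S\ge3$, $A\ge1$, $H\ge12$, $0<\epsilon\le1/4$ and $K\ge NH(A+H)$. Let $F$ be the event that all $K$ policies are fair. If a learner has $\Pr(F)\ge7/8$ on every instance, then on some instance*
$$\mathbb E[\mathrm{Reg}(K)\mathbb 1_F]\ge c\,\big(\sqrt{DK}+\min\{HK,\ NH^3/\epsilon^2\}\big),$$
*where $c>0$ is an absolute constant.*

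The proof is in Appendix C. Taking $\delta=1/K$, we conclude that for large $K$ the minimax regret is
$$\tilde\Theta\big(H^2\sqrt{ZS(A+H)K}\big).$$
The summand $A$ is the cost of choosing actions, and the summand $H$ is the cost of the safety margins. Staying fair is thus as costly as having $H$ more actions, even when there is only one action to choose.

## 4 The infinite-horizon setting

We now take a known, time-homogeneous model with discount $\gamma<1$. Positions are pairs $(z,s)$, and $Q_U(x,a)=\mathbb E[R+\gamma U(X')]$. The map $\mathsf L_\epsilon\mathsf T$ is a monotone contraction, so (1) still defines $V^*$. Theorem 2.1 holds with the same proof.

A *simple stochastic game* is played on a graph with a winning sink and a losing sink. Every other vertex has two successors, and the choice between them belongs to Max, Min or a fair coin. The value is the probability of reaching the winning sink under optimal play. The associated decision problem lies in NP $\cap$ coNP (Condon, 1992), and we know of no polynomial-time algorithm for it.

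**Theorem 4.1** (Complexity of planning). *Fix a rational $\epsilon\ge0$. Computing $V^*$, given the model and $\gamma$ in binary, is polynomial-time equivalent to computing the value of a simple stochastic game. This holds even for two groups, two ordinary actions, and rewards that do not depend on the group.*

By contrast, the original parity problem is a linear program. A recent preprint (OpenAI, 2026) announces a deterministic quasipolynomial algorithm for stochastic mean-payoff games, which include simple stochastic games. Theorem 4.1 would transfer that running time to fair planning. None of our proofs depends on it.

Our reduction uses returns that are exponentially larger than $\epsilon$. Outside that regime, it is efficient to improve each group separately, as Satija et al. do for their criterion. Start from $W^0=0$, and let $W^{k+1}$ be the unique solution of
$$W=\min\{\mathsf TW,\psi^k\},\qquad \psi^k(s)=\epsilon+\min_{z}W^k(z,s). \tag{2}$$

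**Proposition 4.1** (Fair policy improvement). *Let $\epsilon>0$ and $B\ge\max V^*$. The functions $W^k$ increase, each is the value of a Markov fair policy, and*
$$W^k\ge\Big(1-\big(\tfrac{B}{B+\epsilon}\big)^k\Big)V^*.$$
*Each update requires solving at most $S$ unconstrained MDPs per group.*

Thus $ZS\lceil(1+B/\epsilon)\ln(1/\alpha)\rceil$ MDP solves give a $(1-\alpha)$-approximation, with no other dependence on $\gamma$. Both results are proved in Appendix D.

## 5 Discussion

Time-consistent parity limits each group by the best return of a hypothetical individual who can be given the least favourable dynamics at every step. This explains why levelling down compounds, why learning pays a safety margin at every stage, and why planning amounts to solving a game.

Two questions remain open. The additive regret term is of order between $\epsilon^{-2}$ and $\epsilon^{-3}$. We also do not know the optimal regret when individuals enter only at the first stage and coverage must be obtained by steering them.

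**Broader Impact Statement**

Our results do not recommend Definition 2.1 for every application. Example 2 shows that it can harm every group, and an exit means withdrawing service from a person. Equation (1) allows this cost to be computed before the criterion is adopted.

## References

- D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. *ISAAC*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- O. Bokanowski, S. Maroso and H. Zidani. Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.*, 2009.
- J. Chi, J. Shen, X. Dai, W. Zhang, Y. Tian and H. Zhao. Towards return parity in Markov decision processes. *AISTATS*, 2022.
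- A. Condon. The complexity of stochastic games. *Information and Computation*, 1992.
- Z. Deng, H. Sun, Z. S. Wu, L. Zhang and D. Parkes. Reinforcement learning with stepwise fairness constraints. *AISTATS*, 2023.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- B. Hanouzet and J.-L. Joly. Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite. *C. R. Acad. Sci. Paris*, 1978.
- M. Haviv. On constrained Markov decision processes. *Oper. Res. Lett.*, 1996.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- S. Jabbari, M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in reinforcement learning. *ICML*, 2017.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
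- OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.
- T. Osogami and T. Morimura. Time-consistency of optimization problems. *AAAI*, 2012.
- S. Rezaei-Shoshtari, H. Yurchyk, S. Fujimoto, D. Precup and D. Meger. Fairness in reinforcement learning with bisimulation metrics. arXiv:2412.17123, 2024.
- H. Satija, A. Lazaric, M. Pirotta and J. Pineau. Group fairness in reinforcement learning. *TMLR*, 2023.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- K. Song, R. Jiang, R. Chandra and S. Zhang. Group fairness in multi-task reinforcement learning. arXiv:2503.07817, 2025.
- S. Vaswani, L. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
- M. Wen, O. Bastani and U. Topcu. Algorithms for fairness in sequential decision making. *AISTATS*, 2021.

## A Proofs for Section 2

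### A.1 Proof of Theorem 2.1

Call $U$ *attainable* if $0\le U\le\mathsf TU$ and its spread is at most $\epsilon$.

**Lemma A.1.** *Every attainable $U$ is the value of a Markov fair policy, and satisfies $U\le V^*$.*

*Proof.* Take a maximizer of $Q_U(x,\cdot)$ with probability $U(x)/\mathsf TU(x)$, and exit otherwise. Then $U$ solves the evaluation equation of this policy, so it is its value.

By the maximality property of $\mathsf L_\epsilon$, we have $U\le\mathsf L_\epsilon\mathsf TU$. The iterates of this monotone map converge to $V^*$, so $U\le V^*$. ∎

By (1), $V^*$ is attainable, which gives the stated policy. Now let $\pi$ be fair, and let $\bar V(z,h,s)$ be the supremum of $V^\pi(z,\tau)$ over histories ending at $(h,s)$. Conditioning on the next step gives $0\le\bar V\le\mathsf T\bar V$. Taking suprema in $V^\pi(i,\tau)\le V^\pi(j,\tau)+\epsilon$ bounds the spread of $\bar V$ by $\epsilon$. Hence $\bar V\le V^*$. ∎

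### A.2 Proof of Theorem 2.2

Take a Subset Sum instance with positive integers $w_1,\dots,w_n$, total $W$ and target $0\le t\le W$. Put $M=W+n$. We write rewards as pairs, one entry per group. Let $e$ be an absorbing state with zero reward.

- At stage 3, state $f_i$ has two actions, with rewards $(0,0)$ and $(1,1)$.
- At stage 2, state $g_i$ has two actions. One pays $(\frac12,0)$ and leads to $f_i$. The other pays $(1,\frac12)$ and leads to $e$.
- At stage 1, a root has one action, which pays $(0,\frac{W+t}{2M})$. Group 1 moves to $g_i$ with probability $(w_i+1)/M$. Group 2 moves to $g_i$ with probability $1/M$, and otherwise to $e$.

All other stage-state pairs pay zero and lead to $e$.

Consider a fair policy without exits, and a history ending at $g_i$. The groups have a common value $y\in[0,1]$ at its extension to $f_i$. Their common value $v_i$ at $g_i$ must lie between $y+\frac12$ and $1$, and also between $y$ and $\frac12$.

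The first condition gives $v_i\ge\frac12$, and the second gives $v_i\le1$. If $\frac12<v_i<1$, the first forces $y<\frac12$ and the second forces $y>\frac12$. Therefore $v_i=(1+b_i)/2$ with $b_i\in\{0,1\}$. A Markov policy achieves either value, using $y=b_i$.

At the root, the difference of values is $(\sum_iw_ib_i-t)/(2M)$. So a fair policy exists exactly when the instance has a solution.

Now allow exits, start both groups at the root, and pay the decision maker 1 for each ordinary action. A return of 3 requires that neither group exit at the root or at any $g_i$, since both reach every $g_i$ with positive probability. The preceding argument then applies. The best fair return equals 3 exactly when the instance has a solution. ∎

## B Proofs of Theorems 3.1 and 3.2

The planning step uses a total variance argument in the style of Azar et al. (2013), and the menus use action elimination (Even-Dar et al., 2006). Write $Q^*=Q_{V^*}$, and let $\sigma^2(x,o)$ be the variance of $R+U(X')$.

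### B.1 Supporting results

For $n\ge2$ i.i.d. variables in $[0,H]$ with mean $Q$ and variance $\sigma^2$, each of the following fails with probability at most $2e^{-\iota}$:
$$|\hat Q-Q|\le\sigma\sqrt{2\iota/n}+H\iota/n,\qquad |\hat\sigma-\sigma|\le2H\sqrt{\iota/n}. \tag{3}$$
The first is Bernstein's inequality. The second follows from Theorem 10 of Maurer and Pontil (2009).

For a martingale sum $M$ with increments bounded in absolute value by $b$ and predictable variation $\langle M\rangle$, Freedman's (1975) inequality gives
$$\Pr\big(|M|>\sqrt{2v\iota}+b\iota,\ \langle M\rangle\le v\big)\le2e^{-\iota}. \tag{4}$$

A *walk* proceeds as follows. At $X_t$, it selects a position $Y_t$ of the same stage and an option $O_t$. It draws $X_{t+1}$ from the outcome of $(Y_t,O_t)$, and stops when the episode ends.

**Lemma B.1.** *Let $0\le U\le H$. If a walk always satisfies $Q_U(Y_t,O_t)\le U(X_t)+1$, then $\mathbb E\sum_t\sigma^2(Y_t,O_t)\le7H^2$.*

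*Proof.* Put $f_t=H-U(X_t)\in[0,H]$. Rewards are nonnegative, so $\mathbb E_tf_{t+1}\ge(f_t-1)_+$. Hence $(\mathbb E_tf_{t+1})^2\ge f_t^2-2H$, and
$$\mathrm{Var}_t\,U(X_{t+1})\le\mathbb E_tf_{t+1}^2-f_t^2+2H.$$
Over at most $H$ steps, the expected sum is at most $3H^2$. Finally, $\sigma^2(Y_t,O_t)\le\frac12+2\,\mathrm{Var}_t\,U(X_{t+1})$. ∎

### B.2 Analysis of one phase

Call the menus *valid* if every $x$ has an option with $Q^*(x,o)\ge V^*(x)$. The initial menus are valid by (1).

Fix a phase that starts with valid menus, and condition on the past. We regard the outcomes in each round as read from fresh, independent tables, one per position and option. Put
$$m=An,\qquad u=\rho/50=\sqrt{H^3(A+H)\iota/m}\le\bar\epsilon/500.$$
Then $\sqrt{H^3\iota/n}\le u$ and $H\Delta\le11u$. By construction, $0\le U\le H-h+1$ at stage $h$.

**Lemma B.2** (Planning). *With probability at least $1-4NAe^{-\iota}$, at all positions and menu options,*
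$$V^*-39u\le U\le V^*,\qquad Q^*-\rho\le\underline Q\le Q^*.$$

*Proof.* The values of $U$ at stage $h+1$ are independent of the tables at stage $h$. So (3) holds for all $(x,o)$ with the stated probability. Define
$$\zeta=\sigma\sqrt{2\iota/n}+H\iota/n,\qquad \beta=6\sigma\sqrt{\iota/n}+22H\iota/n.$$
Substituting (3) into step 2 gives
$$Q_U-\beta\le\underline Q\le(Q_U-2\zeta)_+. \tag{5}$$
Since $\sigma\le H/2$, we have $\zeta\le\beta\le4u\le1$. Backward induction using $\underline Q\le Q_U$ gives $U\le V^*$ and $\underline Q\le Q^*$.

For the lower bound, let $Y_t$ attain the minimum in the definition of $U(X_t)$. Let $O_t$ be a menu option with $Q^*(Y_t,O_t)\ge V^*(Y_t)$. Writing $I_t=\mathbb 1[Y_t\ne X_t]$, we have
$$U(X_t)\ge Q_U(Y_t,O_t)-\beta(Y_t,O_t)+(\epsilon-2\Delta)I_t,$$
$$V^*(X_t)\le Q^*(Y_t,O_t)+\epsilon I_t.$$
The first inequality shows that Lemma B.1 applies to this walk. Subtract, sum along the walk, and use Cauchy–Schwarz:
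$$V^*-U\le2H\Delta+6\sqrt{7H^3\iota/n}+22H^2\iota/n\le22u+16u+22u^2\le39u.$$
Finally, $Q^*-\underline Q\le39u+\beta\le\rho$. ∎

**Lemma B.3** (Calibration). *Given the event of Lemma B.2, with probability at least $1-4Ne^{-\iota}$ the new policy satisfies $|V^{\hat\pi}-U|\le\Delta$ everywhere. It is then fair, and $V^*-\rho\le V^{\hat\pi}\le V^*$.*

*Proof.* Write $q(y)=Q_U(y,o(y))$, and evaluate $\sigma$ and $\zeta$ at $(y,o(y))$. Except with probability $2Ne^{-\iota}$,
$$|\hat q-q|\le\sigma\sqrt{2\iota/m}+H\iota/m\le\zeta\quad\text{at every position}. \tag{6}$$

Let $e=wq-U$ be the Bellman residual of $\hat\pi$. It vanishes where $U=0$, and we omit those positions from the sums below.

Where $U>0$, (5) gives $q\ge U+2\zeta$. On (6), it follows that $U\le\hat q\le\frac32q$. Hence $w=U/\hat q$, $|e|\le\zeta\le1$, and
$$e=\frac Uq(q-\hat q)+w\,\frac{(q-\hat q)^2}{q}. \tag{7}$$
Since $\sigma^2\le Hq$ and $q\ge2H\iota/m$, the last term lies in $[0,5H\iota/m]$.

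Fix a starting position $x$, and let $d(y)$ be the probability that $\hat\pi$ reaches $y$. Then
$$V^{\hat\pi}(x)-U(x)=\sum_yd(y)e(y).$$
Reveal the second-round tables in increasing order of stage. The weight $d(y)$ depends only on tables of earlier stages. Therefore
$$M=\sum_yd(y)\frac{U(y)}{q(y)}\big(q(y)-\hat q(y)\big),$$
expanded over individual samples, is a martingale sum with increments bounded by $H/m$.

On (6), we have $(U/q)^2\le U/q\le\frac32w$. By the law of total variance, the option $o(y)$ thinned by $w(y)$ has variance at least $w(y)\sigma^2(y)$. Lemma B.1 applies to the trajectory of $\hat\pi$ because $e\le1$. Consequently,
$$\langle M\rangle\le\frac3{2m}\sum_yd(y)w(y)\sigma^2(y)\le\frac{21H^2}{2m}.$$
By (4) and (7), outside a further event of probability $2e^{-\iota}$,
$$|V^{\hat\pi}(x)-U(x)|\le H\sqrt{21\iota/m}+H\iota/m+5H^2\iota/m\le\Delta.$$

Take a union bound over $x$. Since $U$ has spread at most $\epsilon-2\Delta$, the policy is fair. Its value bounds follow from Theorem 2.1 and $39u+\Delta\le\rho$. ∎

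**Lemma B.4** (Exploration). *On the events of Lemmas B.2 and B.3, the new menus are valid and $\kappa\ge1/2$. Every policy used in the rounds of the next phase is fair, and has $V^{\pi^k}(x)\ge V^*(x)-7\rho$ for all $x$.*

*Proof.* An option with $Q^*\ge V^*$ has $\underline Q\ge U-\rho$, so it is not deleted. A surviving option that is left unchanged has $Q^*\in[U-\rho,U+2\rho]$. One that is strictly thinned has $Q^*\in[U+\rho,U+2\rho]$ afterwards, and $U+\rho\ge V^*$. Thus the menus remain valid.

Let $U'=\mathsf L_{\epsilon-4\rho}U$. The spread of $U$ is at most $\epsilon$, so $U'\ge U-4\rho$. Wherever $U'<U$, we also have $U'\ge\epsilon-4\rho$. Hence $\kappa\ge1-4\rho/\epsilon\ge1/2$.

Any new menu option followed by $\hat\pi$ has value within $2\rho$ of $U(x)$. After multiplication by $\kappa(x)$, the value at entry is within $2\rho$ of $U'(x)$. These values have spread at most $\epsilon$, whichever options are assigned. They are at least $U-6\rho\ge V^*-7\rho$.

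At every longer history, the values are those of the fair policy $\hat\pi$. ∎

### B.3 Combining the phases

In each round, a position needs at most $An$ outcomes. The number of times that an option is run there on entry is binomial, with mean at least $2An$. By Chernoff's bound, it falls short with probability at most $e^{-An/4}\le e^{-\iota}$.

Given that earlier phases succeeded, a phase therefore fails with probability at most $(4NA+6N)e^{-\iota}\le\delta/K$. At most $K$ phases begin, so all succeed with probability at least $1-\delta$.

In phase $0$, all values lie in $[0,\bar\epsilon]$, so its policies are fair. Lemma B.4 covers the later phases. This proves Theorem 3.1.

Phase $0$ has $\mathcal O(D\iota/\bar\epsilon^3)$ episodes, each with regret at most $H$. If $K_j\le8NAn_j$ episodes are played in phase $j\ge1$, their regret is at most
$$7\rho_{j-1}K_j=14\rho_jK_j\le700\sqrt{8D\iota K_j}.$$
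Complete phases grow by a factor of four, so $\sum_{j\ge1}\sqrt{K_j}\le3\sqrt K$. This proves Theorem 3.2. ∎

## C Proof of Theorem 3.3

We build a chain along which two groups take turns being disadvantaged. At each link we combine the bandit argument of Auer et al. (2002) with a two-model argument for strict feasibility, in the spirit of Vaswani et al. (2022).

### C.1 The instances

Put
$$t=K/N,\qquad \ell=\lfloor H/2\rfloor,\qquad G=H-\ell,\qquad \alpha=\frac1{6\sqrt t},\qquad \xi=\frac14\sqrt{\frac A{Ht}}.$$
The assumption on $K$ gives $\alpha,\xi\le1/H$.

There are two absorbing states, *good* and *bad*, and $S-2$ chain states. No rewards are paid at stages $h\le\ell$. After stage $\ell$, all states are absorbing. They then pay 1 per step in *good*, 0 in *bad*, and $1/4$ in a chain state.

Let $i_h\in\{1,2\}$ alternate with $h$. In chain state $s$ at stage $h\le\ell$, the transitions are as follows.

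- Group $i_h$, the *mover*, goes to *bad* with probability $1/H+\xi\mathbb 1[a\ne a^*_{s,h}]$. Otherwise it stays in $s$.
- Group $i_{h+1}$, the *leader*, goes to *good* with probability $\theta_{s,h}$ under every action. Otherwise it goes to *bad*.
- All other groups go to *good*.

Draw all parameters independently. Each $a^*_{s,h}$ is uniform over the $A$ actions, and each $\theta_{s,h}$ is uniform on $\{\frac12,\frac1{2(1-\alpha)}\}$.

Define $v_{\ell+1}=G/4$, $y_h=(1-1/H)v_{h+1}$ and $v_h=y_h+\epsilon$. Then
$$H/16\le y_h\le v_h\le G/4+\ell\epsilon\le G/2.$$
By (1), $V^*$ at $(h,s)$ is $y_h$ for the mover and $v_h$ for every other group.

The mover's position is visited only by individuals who enter there. The leader's position is visited only by those who enter there or at the preceding mover position. Their expected total numbers of visits are therefore at most $t$ and $2t$.

### C.2 Accumulating the losses

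Fix an episode, its policy $\pi$, a chain state $s$ and an entry stage $h_0\le H/4$. Let $E_h$ be the event that $\theta_{s,h}=1/2$ and that $\pi$ would be fair if this one parameter were raised to its other value.

At any history $\tau$ ending at $(h,s)$, the leader's value is proportional to $\theta_{s,h}$. The mover's value does not depend on that parameter. Thus, on $F$,
$$V^\pi(i_{h+1},\tau)\le(1-\alpha\mathbb 1_{E_h})\big(V^\pi(i_h,\tau)+\epsilon\big). \tag{8}$$

Generate a history that starts at $(h_0,s)$ and remains in $s$. At each stage, draw $a_h$ from the current mover's rule under $\pi$, replacing an exit by action 1. The law $\mu$ of this history depends only on $\pi$.

Along it, define the deficits
$$\phi_h=y_h-V^\pi(i_h,\tau_h),\qquad \chi_h=v_h-V^\pi(i_{h+1},\tau_h).$$
On $F$, they are nonnegative by Theorem 2.1, as is $\chi_{\ell+1}$. The mover at stage $h$ is the leader at stage $h+1$, and replacing an exit can only increase its value. Its evaluation equation and (8) give, for $h\le\ell$,
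$$\phi_h\ge\mathbb E_\mu\Big[\tfrac H{16}\,\xi\,\mathbb 1[a_h\ne a^*_{s,h}]+(1-\tfrac2H)\chi_{h+1}\ \Big|\ \tau_h\Big],$$
$$\chi_h\ge\tfrac H{16}\,\alpha\,\mathbb 1_{E_h}+(1-\tfrac1H)\phi_h.$$
Since $(1-3/H)^\ell\ge e^{-2}$, unrolling yields
$$\phi_{h_0}\ge\frac H{16e^2}\sum_{h=h_0+1}^{\ell}\Big(\alpha\mathbb 1_{E_h}+\xi\,\mu(a_h\ne a^*_{s,h})\Big). \tag{9}$$
By fairness, every group entering at $(h_0,s)$ has deficit at least $\phi_{h_0}$.

### C.3 Information bounds

We use the chain rule for KL divergence, Pinsker's inequality, and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

First condition on all parameters except $\theta_{s,h}$. The divergence from the law of the transcript in the lower model to its law in the higher model is at most $2t\cdot2\alpha^2$. Their total variation distance is therefore below $1/4$.

In the higher model, $\pi$ is fair with probability at least $7/8$. So in the lower model, $E_h\cap F$ has probability at least $\frac78-\frac14-\frac18=\frac12$. Averaging over the prior gives
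$$\Pr(E_h\cap F)\ge1/4. \tag{10}$$

Next suppose that $A\ge2$, and condition on all parameters except $a^*_{s,h}$. Use a reference model in which every action at this position fails with probability $1/H+\xi$. Let $t_a$ be the expected number of uses of $a$ there in the reference model, so that $\sum_at_a\le t$.

The divergence to the model with best action $a$ is at most $2H\xi^2t_a$. Hence
$$\mathbb E\,\mu(a_h=a^*_{s,h})\le\frac1A+\frac1A\sum_a\sqrt{H\xi^2t_a}\le\frac12+\frac14.$$
It follows that $\mathbb E[\mathbb 1_F\,\mu(a_h\ne a^*_{s,h})]\ge1/8$.

The sum in (9) has $\Omega(H)$ terms, and a constant fraction of entries are in chain states with $h_0\le H/4$. All other deficits are nonnegative on $F$. Therefore
$$\mathbb E[\mathrm{Reg}(K)\mathbb 1_F]=\Omega\big(KH^2(\alpha+\xi)\big)=\Omega(\sqrt{DK}).$$
For $A=1$, the $\alpha$ term alone gives this bound. Some instance does at least as badly as the prior average.

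### C.4 The additive term

Let $K'=\min\{K,\lfloor NH^2/(768\epsilon)^2\rfloor\}$. If $K'<NH(A+H)$, then $NH^3/\epsilon^2=\mathcal O(\sqrt{DK})$ and we are done. Otherwise, use the same construction with $t=K'/N$, and count only the first $K'$ episodes.

On $E_h\cap F$, the leader's values in the two models differ by at most $2\epsilon$ and have ratio $1-\alpha$. Both are therefore at most $2\epsilon/\alpha\le H/64$. Every group entering at $(h,s)$ then loses at least
$$H/16-H/64-\epsilon\ge H/40.$$
By (10), $\mathbb E[\mathrm{Reg}(K)\mathbb 1_F]=\Omega(HK')$. Taking the larger of the two lower bounds completes the proof. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

We use the following published results.

- Solving turn-based discounted stochastic games with binary data is polynomial-time equivalent to solving simple stochastic games (Andersson and Miltersen, 2009).
- Simple stochastic games have optimal positional strategies. They reduce in polynomial time to *stopping* games, in which every pair of positional strategies reaches a sink almost surely (Condon, 1992).

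**From fair planning to games.** Split each period of the switching game into an adversary move and an agent move, each discounted by $\gamma'=(1+\gamma)/2$. Divide the agent's rewards by $\gamma'$. After an agent move, go to a zero-reward sink with probability $1-\gamma/\gamma'^2\ge0$. The values at the adversary's vertices then solve (1).

**From games to fair planning.** Take a stopping game with $n$ vertices and value $v$. Use its vertices as the non-sensitive states.

- At a Max vertex, the action selects the successor.
- At a coin vertex, the successor is uniform.
- At a Min vertex, group $z\in\{1,2\}$ moves to the $z$-th successor.

Sinks are absorbing. The reward is 1 at the winning sink and 0 elsewhere. In the switching game for this MDP, the adversary controls exactly the Min vertices.

Let $\tau$ be the time at which a sink is reached. To bound it, start from the sinks and repeatedly add any player vertex with both successors already added, or any coin vertex with at least one. This exhausts the graph, since otherwise the players could avoid the sinks forever.

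Under any strategies, the next $n$ steps therefore reach a sink with probability at least $2^{-n}$. Thus $\mathbb E\tau\le n2^n$.

If the agent follows Max's optimal strategy, the inequality $\gamma^\tau\ge1-(1-\gamma)\tau$ gives
$$(1-\gamma)V^*(z,s)\ge v(s)-(1-\gamma)n2^n.$$
If the adversary switches groups only to implement Min's optimal strategy, it pays at most $\epsilon\tau$ in fees. Hence
$$(1-\gamma)V^*(z,s)\le v(s)+(1-\gamma)\epsilon n2^n.$$

Choose $1-\gamma=1/(3(1+\epsilon)n\,32^n)$, which has polynomial bit length. Then $(1-\gamma)V^*$ is within $16^{-n}/3$ of $v$.

Under optimal positional strategies, $v$ solves a nonsingular integer system whose rows have $\ell_1$ norm at most 4. By Cramer's rule and Hadamard's inequality, its entries have denominators at most $4^n$. Distinct fractions of this kind differ by at least $16^{-n}$, so continued fractions recover $v$ exactly. ∎

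### D.2 Proof of Proposition 4.1

The rate argument adapts that of Hanouzet and Joly (1978) for quasi-variational inequalities. The inner loop is policy iteration for an obstacle problem (see Bokanowski et al., 2009).

The map $W\mapsto\min\{\mathsf TW,\psi^k\}$ is a monotone contraction. Its fixed point therefore dominates every $W$ with $W\le\mathsf TW$ and $W\le\psi^k$.

**Fairness.** The function $W^0$ is attainable. If $W^k$ is attainable, then $W^k\le\psi^k$, and so $W^{k+1}\ge W^k$. It follows that
$$W^{k+1}\le\psi^k\le\epsilon+\min_zW^{k+1}(z,\cdot).$$
Thus $W^{k+1}$ is attainable, and Lemma A.1 supplies its policy.

**Rate.** Suppose that $W^k\ge\lambda V^*$ with $\lambda\in[0,1]$. Put $\lambda'=(\epsilon+\lambda B)/(\epsilon+B)$. For $b=\min_zV^*(z,s)\in[0,B]$,
$$\lambda'V^*(z,s)\le\lambda'(\epsilon+b)\le\epsilon+\lambda b\le\psi^k(s).$$
The middle inequality is affine in $b$ and holds at both endpoints.

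Rewards are nonnegative, so $\lambda'V^*\le\lambda'\mathsf TV^*\le\mathsf T(\lambda'V^*)$. Hence $W^{k+1}\ge\lambda'V^*$. Since $1-\lambda'=(1-\lambda)B/(B+\epsilon)$, the rate follows by induction.

**Cost of an update.** Equation (2) separates across groups, so fix one group and write $\psi=\psi^k$. For a set $C$ of states, let $W_C$ be the optimal value of the MDP in which the states of $C$ are terminal with payoff $\psi$.

Start with all states in $C$, so that $W_C=\psi$. While some $s\in C$ has $\mathsf TW_C(s)<\psi(s)$, remove it and solve the new MDP. The new Bellman operator maps the old value below itself, so the values decrease and remain at most $\psi$.

The process stops after at most $S$ solves. At that point $W_C=\psi\le\mathsf TW_C$ on $C$, and $W_C=\mathsf TW_C\le\psi$ elsewhere. This is (2). ∎
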